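# Distribution-free prediction ellipsoids in function spaces: optimal axes and the failure of compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a distribution-free prediction region can be when the response lies in an infinite-dimensional Hilbert space. No valid procedure can always return a compact set. With $n$ observations and level $1-\alpha$, the semi-axes of the region cannot be guaranteed to keep decreasing beyond the index $\alpha n$, and we identify the asymptotically sharp constant at this barrier. We then introduce a fractional Mahalanobis score that reaches the barrier. It gives an explicit conformal ellipsoid whose size, measured on its first $\alpha n$ axes, is within a dimension-free factor of that of the best centered ellipsoid of slightly higher coverage, without any moment or shape assumption. Finally, a uniform law of large numbers for ellipsoids reduces this factor to $1+\varepsilon$ on a number of axes proportional to $n$, and allows functional inputs.

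**Keywords** Conformal prediction, functional data, prediction ellipsoid, Kolmogorov width, heavy tails

## 1 Introduction

Conformal inference turns a black-box predictor into a prediction region with finite-sample coverage, assuming only exchangeability [27]. For a multivariate response, the size of the region depends strongly on the score. Henderson, Mazoyer and Gamboa [17] showed that an exchangeable Mahalanobis score leads to explicit ellipsoids. They proved that these are asymptotically smaller than the usual balls, under ellipticity and moment assumptions.

Many responses, such as trajectories or solutions of differential equations, are functions. In that setting the gap between balls and ellipsoids is qualitative. Every distribution on a separable Hilbert space gives mass at least $1-\alpha$ to some compact ellipsoid, whereas a ball of positive radius is never compact. This is why [18] proposes ellipsoids in function spaces as a direction of research, alongside heavy-tailed data. The question is then how much of the decay of the best ellipsoid's axes can be recovered from $n$ observations without giving up validity.

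This paper answers that question. Let $a_1(E)\ge a_2(E)\ge\cdots$ be the semi-axes of an ellipsoid $E$. For $q>0$, set
$$m=\lfloor\alpha(n+1)\rfloor,\qquad |E|_q=\Big(\frac1m\sum_{j=1}^m a_j(E)^q\Big)^{1/q}.\tag{1}$$
Theorems 3.2, 4.1, 4.4 and 5.3 can be condensed as follows.

**Theorem 1.1.** *Suppose that the residuals take values in a separable infinite-dimensional Hilbert space, and that $m\ge1$.*

- *Every measurable procedure with compact values has coverage zero under some compactly supported i.i.d. law.*
- *Suppose that the residuals lie within distance $1$ of an unknown affine subspace of dimension $k$. If $k+1<m$, a valid procedure returns a region within distance $(1-\frac{k+1}{m})^{-1}$ of an affine subspace of dimension less than $n$. No valid procedure can guarantee a distance smaller than $(1-\frac{k}{m+1})_+^{-1}$, even to a subspace of arbitrarily large prescribed dimension.*
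- *For each $q>0$ there is an explicit ellipsoid $\mathcal E^n_\alpha$ that is valid for all exchangeable data. For i.i.d. data and any centered ellipsoid $E$ of mass at least $1-\alpha/8$, with probability at least $1-e^{-m/12}$,*
$$|\mathcal E_\alpha^n|_q\le 20^{1/q}\sqrt{8/\alpha}\;|E|_q .\tag{2}$$
- *For $\varepsilon,\gamma>0$, choose any monotone homogeneous measure of size of the first $c(\varepsilon,\gamma)\,n$ semi-axes. For i.i.d. data, with high probability, a second valid ellipsoid is within a factor $1+\varepsilon$ of the best ellipsoid of mass $1-\alpha+\gamma$, up to an arbitrarily small optimization tolerance.*

Thus a distribution-free ellipsoid can follow the best one along a number of axes proportional to $n$, and no further. None of the bounds involves an ambient dimension, a condition number or a moment. In particular they apply to Cauchy processes.

We now compare these statements with earlier work. Conformal methods for functional data predict a finite-dimensional projection of the response [21], or return a band [8]. For the mean function, Choi and Reimherr [6] constructed compact confidence ellipsoids, including one based on the square root of the covariance. They observed that the empirical finite-rank versions have zero coverage. Theorem 4.1 shows that, for prediction, this failure affects every compact-valued procedure.

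In $\mathbb R^\ell$, the shape of a conformal region is optimized in [4, 28]. Guarantees for arbitrary distributions usually go through the VC dimension [23], which is of order $\ell^2$ for ellipsoids. The closest results are those of Gao, Shan, Srinivas and Vijayaraghavan [10, 11]. Using of order $\ell^2$ observations, they compete in volume and in polynomial time with balls [10] and with ellipsoids of bounded condition number [11]. These bounds do not survive the limit $\ell\to\infty$. Dimension-free bounds for kernel covering ellipsoids appear in [9], but they depend on the norms of the data and on a regularization parameter.

Several ideas in the proofs come from elsewhere. Bounding the calibration scores by their values without the test point is the device of [17]. Our score uses weights of Maronna–Tyler type [22, 26], and it is computed by a contraction in Thompson's metric [25], much like Lewis weights [7]. The category argument of Section 4.1 is related to Hart's observation [15] that the compression schemes of [1] cannot be Borel. Approximation by the span of selected observations is studied in [2, 5, 13, 14]. Section 5 uses the margin method [20] and Gaussian averaging of quadratic forms, a technique also used in [12].

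Section 2 fixes the framework. Section 3 presents the fractional Mahalanobis score and its ellipsoid. Section 4 contains the impossibility results, and Section 5 treats sharp constants and functional inputs. The proofs are gathered in Appendices A, B and C.

## 2 Background for conformal inference in a Hilbert space

Let $H$ be a real separable Hilbert space of infinite dimension. Finite-dimensional responses are covered by embedding them in $H$. Let $(X_i,Y_i)_{i\le n+1}$ be exchangeable with $Y_i\in H$, let $\widehat f$ be a deterministic predictor, and set $R_i=Y_i-\widehat f(X_i)$. A region $C$ for $R_{n+1}$ gives the region $\widehat f(X_{n+1})+C$ for $Y_{n+1}$. We work with the residuals alone until Section 5. The negative results apply to procedures that use the inputs as well, since the inputs may be constant.

A *rule* is a map $C$ from $H^n$ to the closed subsets of $H$ such that $\{(z_1,\dots,z_{n+1}):z_{n+1}\in C(z_1,\dots,z_n)\}$ is Borel. It is *valid* if
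$$\mathbb P\big(R_{n+1}\in C(R_1,\dots,R_n)\big)\ge1-\alpha$$
for every exchangeable law.

We assume that $n\ge2$ and $1/(n+1)\le\alpha<1$, and we set $n_\alpha=\lceil(1-\alpha)(n+1)\rceil=n+1-m$. If the scores $S_1,\dots,S_{n+1}\in[0,\infty]$ are exchangeable, then [27]
$$\mathbb P(S_{n+1}\le S_{(n_\alpha)})\ge1-\alpha,\tag{3}$$
where $S_{(n_\alpha)}$ is the $n_\alpha$-th smallest of $S_1,\dots,S_n$. At least $m$ of these $n$ scores are greater than or equal to $S_{(n_\alpha)}$.

## 3 The fractional Mahalanobis score and main result

### 3.1 Notations

We write $\mathbb B$ for the closed unit ball, $(u\otimes v)z=\langle v,z\rangle u$, and $\preceq$ for the order on self-adjoint operators. An *ellipsoid* is a set $E=c+\mathbf T\mathbb B$ with $\mathbf T\succeq0$ bounded. It is *centered* if $c=0$. Its semi-axes are
$$a_j(E)=\inf\{\|\mathbf T-\mathbf F\|:\operatorname{rank}\mathbf F<j\},$$
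and it is compact if and only if $a_j(E)\to0$.

For $\tau>0$, put $E^\tau=c+\max(\mathbf T,\tau)\mathbb B$, in the sense of the functional calculus. This ellipsoid contains $E$ and has semi-axes $\max(a_j(E),\tau)$. If $\tau\ge a_{k+1}(E)$, then $\max(\mathbf T,\tau)-\tau\mathbf I$ has rank at most $k$.

For a general set $K$, the role of the semi-axes is played by the Kolmogorov widths
$$d_k(K)=\inf_V\ \sup_{z\in K}\operatorname{dist}(z,V),$$
where $V$ ranges over affine subspaces of dimension at most $k$. For an ellipsoid, $d_k(E)=a_{k+1}(E)$. The symbol $\lesssim$ hides a universal constant.

### 3.2 Fractional Mahalanobis score

Fix $q>0$ and set $r=2/(2+q)\in(0,1)$. Given $z_1,\dots,z_n\in H$ and $\tau>0$, consider the equation
$$\boldsymbol\Sigma=\mathbf I+\sum_{i=1}^n\frac{z_i\otimes z_i}{\max\big(\tau^2,\langle z_i,\boldsymbol\Sigma^{-r}z_i\rangle\big)}.\tag{4}$$
Its solution is a ridge covariance operator in which distant observations are shrunk. Distance is measured with $\boldsymbol\Sigma^{-r}$ instead of $\boldsymbol\Sigma^{-1}$.

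**Lemma 3.1.** *Equation (4) has a unique positive invertible solution $\boldsymbol\Sigma_\tau$. Moreover:*

*(i) If $z_i\ne0$, the function $u_i(\tau)=\tau^{-2}\langle z_i,\boldsymbol\Sigma_\tau^{-r}z_i\rangle$ is continuous and decreases strictly from $+\infty$ to $0$.*

*(ii) If $\boldsymbol\Sigma'_\tau$ is the solution obtained after adding an arbitrary point $z_{n+1}$, then*
$$\boldsymbol\Sigma_\tau\preceq\boldsymbol\Sigma_\tau'\preceq2^{1/(1-r)}\boldsymbol\Sigma_\tau.$$

The *fractional Mahalanobis score* $S_i$ is the unique $\tau$ such that $u_i(\tau)=1$, with $S_i=0$ when $z_i=0$. It is the scale at which $z_i$ enters the ellipsoid $\{z:\langle z,\boldsymbol\Sigma_\tau^{-r}z\rangle\le\tau^2\}$.

### 3.3 The ellipsoid $\mathcal E_\alpha^n$: main theorem

Compute the scores from $R_1,\dots,R_n$ only, set $\widehat\tau=S_{(n_\alpha)}$, and define
$$\mathcal E_\alpha^n=\big\{z\in H:\langle z,\boldsymbol\Sigma_{\widehat\tau}^{-r}z\rangle\le 2^{2/q}\,\widehat\tau^{\,2}\big\}.\tag{5}$$
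If $\widehat\tau=0$, set $\mathcal E^n_\alpha=\{0\}$. The same sample determines the shape and the radius.

**Theorem 3.2.** *The rule $\mathcal E_\alpha^n$ is valid. Moreover, let $E$ be any centered ellipsoid that contains all but at most $(1-\theta)m$ of the points $R_1,\dots,R_n$, where $\theta\in(0,1]$. Then*
$$|\mathcal E_\alpha^n|_q\le\Big(\frac{10}\theta\Big)^{1/q}\Big(\frac{2n}{\theta m}\Big)^{1/2}|E|_q.\tag{6}$$

Inequality (6) is deterministic, and the points outside $E$ are arbitrary. For i.i.d. data and a fixed $E$ of mass $1-\alpha+\gamma$, it applies with any $\theta<\gamma/\alpha$, with probability tending to one.

To obtain (2), note that $m\ge\alpha n/2$. If $E$ has mass at least $1-\alpha/8$, the number of points outside $E$ is therefore binomial with mean at most $m/4$. By Chernoff's bound, it exceeds $m/2$ with probability at most $e^{-m/12}$. Take $\theta=1/2$.

**Computation of the score.** The operator $\boldsymbol\Sigma_\tau-\mathbf I$ acts on the span of the residuals, so only their Gram matrix is needed. Each iteration of (4) costs one eigendecomposition of size at most $n$. Starting from $\mathbf I$, the error in Thompson's metric after $t$ iterations is at most $r^t\log(1+\tau^{-2}\sum_i\|R_i\|^2)$; see Appendix A. Finally, $\widehat\tau$ is the smallest $\tau$ for which at least $n_\alpha$ of the $u_i(\tau)$ are at most $1$, and it is found by bisection.

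**Remark (Finite dimension).** For data in $\mathbb R^\ell$ with $\ell\le m$, inequality (6) controls all the semi-axes, and $q=2$ is the trace criterion. The volume corresponds to the limit $q\to0$, where the constant diverges. This agrees with the NP-hardness of approximating the volume without a bound on the condition number [11].

**Remark (Centering).** An ellipsoid $c+\mathbf T\mathbb B$ with semi-axes $(a_j)$ lies in the centered ellipsoid $\{tc+\mathbf Tu:t^2+\|u\|^2\le2\}$. The semi-axes of the latter are at most $\sqrt2\,(\|c\|+a_1,a_1,a_2,\dots)$. A bias of $\widehat f$ thus costs one extra axis and a factor $\sqrt2$. In Section 5 the center is estimated.

## 4 The limits of distribution-free prediction

All but at most $n$ semi-axes of $\mathcal E^n_\alpha$ are equal, and (6) involves only the first $m$. We now show that a limitation of this kind applies to every rule.

### 4.1 Compact regions

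**Theorem 4.1.** *For each $n$, let $C_n$ be a rule, and let $(\eta_k)_{k\ge0}$ be any positive sequence. There is a compactly supported law $P$, with $d_k(\operatorname{supp}P)\le\eta_k$ for all $k$, such that for i.i.d. residuals with law $P$,*
$$\mathbb P\big(R_{n+1}\in\partial C_n(R_1,\dots,R_n)\big)=0\quad\text{for every }n.$$
*In particular, if $C_n$ has compact values, its coverage under $P$ is zero. If $C_n$ is valid, then under $P$ it contains a ball of positive radius with probability at least $1-\alpha$.*

The obstruction thus remains for laws that are approximated by finite-dimensional subspaces at any prescribed rate. The same argument characterizes the families of closed regions that can be used at all. Rules on a Polish space are defined as in Section 2.

**Proposition 4.2.** *Let $\mathcal S$ be a family of closed subsets of a Polish space $\mathcal Z$, stable under finite unions. A valid rule with values in $\mathcal S$ exists if and only if $\mathcal Z$ is a countable union of members of $\mathcal S$. In that case, it can be obtained from a score that does not depend on the data.*

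Compactness is restored under ellipticity, even when all the parameters are unknown. Consider laws of the form
$$R=\mu+\varrho\,G,\tag{7}$$
where $\mu\in H$, $G$ is a centered Gaussian vector in $H$, and $\varrho>0$ is a random variable independent of $G$. They include Gaussian, Student and Cauchy processes.

**Proposition 4.3.** *If $\alpha(n-2)\ge1$, there is a valid rule that almost surely returns a compact ellipsoid under every i.i.d. law of the form (7).*

### 4.2 The barrier at index $\alpha n$

Let $D_i$ be the distance from $R_i$ to the affine hull of the other $n-1$ calibration residuals. Define the tube
$$\mathcal T_\alpha^n=\{z:\operatorname{dist}(z,\operatorname{Aff}(R_1,\dots,R_n))\le D_{(n_\alpha)}\}.$$

**Theorem 4.4.** *(i) The rule $\mathcal T^n_\alpha$ is valid. Suppose that all but at most $s$ calibration residuals lie within distance $w$ of an affine subspace of dimension $k$, with $k+1<m-s$. Then*
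$$d_{n-1}(\mathcal T_\alpha^n)\le D_{(n_\alpha)}\le w\Big(1-\frac{k+1}{m-s}\Big)^{-1}.$$

*(ii) Let $C$ be any valid rule, let $J,k\ge0$ be integers, and let $0<t<(1-\frac k{m+1})_+^{-1}$, with $1/0=\infty$. There are points $z_1,\dots,z_n$, all within distance $1$ of a subspace of dimension $k$, such that $d_J(C(z_1,\dots,z_n))>t$.*

When $\alpha n\to\infty$ and $k/(\alpha n)\to\kappa$, the best possible factor is therefore exactly $1/(1-\kappa)$ if $\kappa<1$. It is infinite if $\kappa>1$.

**Remark (The ridge ellipsoid).** Take the ellipsoid of [17, Theorem 3.1] without inputs, with ridge parameter $\lambda$, and suppose that the residuals are affinely independent. Let $\mathbf G$ be their centered Gram matrix, so that $(\mathbf G^+)_{ii}=D_i^{-2}$. The leverages of [17] satisfy
$$1-1/n-p_{i,n}=n\lambda D_i^{-2}+O(\lambda^2),$$
and their radius satisfies $\lambda\rho_{n,\alpha}\to D_{(n_\alpha)}^2$ as $\lambda\to0$. Hence the semi-axes of index at least $n$ converge to $D_{(n_\alpha)}$, while the first $n-1$ diverge. In this limit the ridge ellipsoid reaches the barrier at the expense of its leading axes. The ellipsoid (5) controls both.

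The barrier also holds when validity is only required for i.i.d. data. Let $\mathcal P_q$ be the set of laws carried by some centered ellipsoid $E$ with $\sum_{j\ge1}a_j(E)^q\le1$.

**Corollary 4.5.** *Let $\alpha\le1/2$. Under every i.i.d. law in $\mathcal P_q$, almost surely,*
$$a_j(\mathcal E_\alpha^n)\le\frac2{\sqrt\alpha}\Big(\frac{10}{\min(j,m)}\Big)^{1/q}\quad\text{for all }j\ge1.$$
*Conversely, let $C$ have coverage at least $1-\alpha$ under all these laws, and let $j\ge1$. Under one of them, with positive probability,*
$$d_{j-1}(C)\ge\frac12\Big(\frac1{8\min(j,m)}\Big)^{1/q}.$$

For fixed $\alpha$ and $q$, the ellipsoid $\mathcal E^n_\alpha$ thus has the optimal worst-case order at every index simultaneously, among regions of any shape.

## 5 Sharp constants and functional inputs

### 5.1 A uniform law for ellipsoids

Let $\mathcal Q_k$ be the class of functions
$$Q(z)=\lambda\|z-\mathbf Fz-b\|,\qquad\lambda>0,\quad b\in H,\quad\operatorname{rank}\mathbf F\le k,\quad\|\mathbf F\|\le2.$$
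Every ellipsoid $E^\tau$ with $\tau\ge a_{k+1}(E)$ has the form $\{Q\le1\}$ with $Q\in\mathcal Q_k$. These sets have infinite VC dimension, already for $k=0$. A small dilation nevertheless restores uniform convergence.

**Theorem 5.1.** *There is a universal constant $C_0\ge1$ with the following property. Let $P_n$ be the empirical measure of $n\ge k+1$ independent draws from any law $P$ on $H$. For $\varepsilon,\delta\in(0,1)$, set*
$$\Delta_k=C_0\sqrt{\frac{k+1}n}\Big(\frac1\varepsilon+\sqrt{\log\frac{en}{k+1}}\Big)+\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{8}$$
*With probability at least $1-\delta$, for all $Q\in\mathcal Q_k$,*
$$P_n(Q\le1)\le P(Q\le1+\varepsilon)+\Delta_k,\qquad P(Q\le1)\le P_n(Q\le1+\varepsilon)+\Delta_k.$$

An ellipsoid may therefore be fitted to the sample by any method. After raising its short axes to $a_{k+1}$ and dilating it by $1+\varepsilon$, its true mass is at least its original empirical mass minus $\Delta_k$. The leading term of (8) cannot be improved.

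**Proposition 5.2.** *For all $n,k$ and $\varepsilon\le1/2$, there is a law $P$ such that*
$$\mathbb E\sup_{Q\in\mathcal Q_k}\big[P_n(Q\le1)-P(Q\le1+\varepsilon)\big]\gtrsim\min\Big(1,\frac1\varepsilon\sqrt{\frac{k+1}n}\Big).$$

### 5.2 The second ellipsoid $\mathcal F_\alpha^n$

Let the inputs lie in a separable Hilbert space $H_X$. As in [17], we correct $\widehat f$ by an affine function of the input, and we use both a joint and an adjusted score.

Fix integers $k,p\ge0$ with $k+p<n$, a bound $\beta>0$, a tolerance $\eta>0$, and $\varepsilon\le1/3$. Put $\Delta=\Delta_{k+p}$ and assume that $3\Delta\le\alpha$. Let $\Phi(E)$ be any finite, nonnegative, nondecreasing and positively homogeneous function of $(a_1(E),\dots,a_{k+1}(E))$. Examples are a single semi-axis, the volume radius $(a_1\cdots a_j)^{1/j}$, and $\max_{j\le k+1}a_j/a_j^*$ for a target profile $a^*$.

A *candidate* consists of:

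- a scalar $\lambda>0$ and points $x_0\in H_X$, $c\in H$;
- a self-adjoint operator $\mathbf A\succeq0$ on $H$, with rank at most $k$ and $\|\mathbf A\|<1$;
- an orthogonal projector $\boldsymbol\Pi$ on $H_X$ with rank at most $p$;
- an operator $\mathbf L=\mathbf L\boldsymbol\Pi$ from $H_X$ to $H$, with $\|\mathbf L\|\le\beta$.

Its adjusted score, joint score and shape are
$$S(x,z)=\lambda\|(\mathbf I-\mathbf A)(z-\mathbf Lx-c)\|,$$
$$Q(x,z)^2=S(x,z)^2+\lambda^2\beta^2\|(\mathbf I-\boldsymbol\Pi)(x-x_0)\|^2,$$
$$E_0=\{z:\lambda\|(\mathbf I-\mathbf A)z\|\le1\}.$$

We use $2n$ observations. Call a candidate *feasible* if $Q(X_i,R_i)<1$ for a proportion at least $1-\alpha+2\Delta$ of the first $n$. Select a feasible candidate that minimizes $\Phi(E_0)$ up to $\eta$. Let $\widehat S$ be its adjusted score, and let $\widehat\rho$ be the $n_\alpha$-th smallest value of $\widehat S$ on the other $n$ observations. Set
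$$\mathcal F_\alpha^n(x)=\{z:\widehat S(x,z)\le\widehat\rho\}.$$
This ellipsoid is always nonempty and bounded.

**Theorem 5.3.** *For exchangeable data, $\mathbb P(R_{2n+1}\in\mathcal F^n_\alpha(X_{2n+1}))\ge1-\alpha$.*

*Suppose now that the data are i.i.d. Let $E$ be an ellipsoid, $\mathbf L_*$ an operator with $\|\mathbf L_*\|\le\beta$, $V\subset H_X$ an affine subspace of dimension at most $p$, and $\omega\ge0$. Assume that*
$$\mathbb P\big(R_1-\mathbf L_*X_1\in E,\ \operatorname{dist}(X_1,V)\le\omega\big)\ge1-\alpha+3\Delta.\tag{9}$$
*Let $\tau>0$ satisfy $\tau\ge\max(a_{k+1}(E),\beta\omega/\varepsilon)$. Then, with probability at least $1-3\delta$, for all $x$,*
$$\Phi(\mathcal F_\alpha^n(x))\le(1+5\varepsilon)\,\Phi(E^\tau)+2\eta.$$
*If $\dim H_X\le p$, one may fix $\boldsymbol\Pi=\mathbf I$ and $Q=S$, and drop the bounds on $\mathbf L$ and $\mathbf L_*$. The conclusion then holds for every positive $\tau\ge a_{k+1}(E)$.*

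For $\tau=a_{k+1}(E)$ we have $\Phi(E^\tau)=\Phi(E)$. At fixed accuracy and fixed slack in coverage, (8) allows $k+p$ to be proportional to $n$.

## 6 Conclusion and perspectives

In a function space, a distribution-free ellipsoid can adapt to a number of directions proportional to the sample size, whatever the tails of the data. It cannot be guaranteed to adapt further, or to be compact.

Three points remain open. We do not know whether the factor $\alpha^{-1/2}$ in (2) can be removed by an equally explicit score. The ellipsoid $\mathcal F^n_\alpha$ is defined by a nonconvex problem, for which we claim no efficient algorithm. Finally, the constant $1/(1-\kappa)$ is proved sharp under exchangeability. For i.i.d. data, we have only determined the order of the barrier.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\Psi_\tau(\boldsymbol\Sigma)$ denote the right-hand side of (4). By the Löwner–Heinz inequality, $\boldsymbol\Sigma\mapsto\boldsymbol\Sigma^{-r}$ reverses the order, so $\Psi_\tau$ preserves it. Also,
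$$\Psi_\tau(\Lambda\boldsymbol\Sigma)\preceq\Lambda^r\Psi_\tau(\boldsymbol\Sigma)\qquad(\Lambda\ge1).$$
Hence $\Psi_\tau$ is a contraction of ratio $r$ for Thompson's metric
$$\log\inf\{\Lambda\ge1:\boldsymbol\Sigma\preceq\Lambda\boldsymbol\Sigma',\ \boldsymbol\Sigma'\preceq\Lambda\boldsymbol\Sigma\}.$$
This metric is complete on the positive invertible operators [25], so there is a unique fixed point $\boldsymbol\Sigma_\tau$. It lies between $\mathbf I$ and $(1+\tau^{-2}\sum_i\|z_i\|^2)\mathbf I$, which gives the error bound of Section 3.3. Iterating $\Psi_\tau$ also yields a comparison principle:
$$\mathbf M\preceq\Psi_\tau(\mathbf M)\Rightarrow\mathbf M\preceq\boldsymbol\Sigma_\tau,\qquad\Psi_\tau(\mathbf M)\preceq\mathbf M\Rightarrow\boldsymbol\Sigma_\tau\preceq\mathbf M.\tag{10}$$

(i) For $c\ge1$, inspection of the denominators gives $\Psi_{c\tau}(\boldsymbol\Sigma_\tau)\preceq\boldsymbol\Sigma_\tau$ and $\Psi_{c\tau}(c^{-2}\boldsymbol\Sigma_\tau)\succeq c^{-2}\boldsymbol\Sigma_\tau$. By (10), $c^{-2}\boldsymbol\Sigma_\tau\preceq\boldsymbol\Sigma_{c\tau}\preceq\boldsymbol\Sigma_\tau$. Therefore
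$$c^{-2}u_i(\tau)\le u_i(c\tau)\le c^{-2(1-r)}u_i(\tau),$$
which proves (i).

(ii) Let $\Psi'_\tau$ be the map with the additional point. Since $\Psi_\tau'\succeq\Psi_\tau$, (10) gives $\boldsymbol\Sigma_\tau\preceq\boldsymbol\Sigma'_\tau$.

By Cauchy–Schwarz, $z\otimes z\preceq\langle z,\mathbf M^{-r}z\rangle\mathbf M^r$ for all $z$. So the additional term in $\Psi'_\tau(\mathbf M)$ is at most $\mathbf M^r$. Take $\Lambda=2^{1/(1-r)}$. Since $\boldsymbol\Sigma_\tau\succeq\mathbf I$,
$$\Psi'_\tau(\Lambda\boldsymbol\Sigma_\tau)\preceq\Lambda^r\boldsymbol\Sigma_\tau+\Lambda^r\boldsymbol\Sigma_\tau^r\preceq2\Lambda^r\boldsymbol\Sigma_\tau=\Lambda\boldsymbol\Sigma_\tau.$$
A last application of (10) concludes. ∎

### A.2 A trace inequality

**Lemma A.1.** *Let $(e_j)$ be an orthonormal basis of a Hilbert space of dimension at least $m$, and let $a_j>0$. Let $\boldsymbol\Gamma=\sum_iy_i\otimes y_i$ be a sum of at most $n$ terms, each satisfying $\sum_j\langle y_i,e_j\rangle^2/a_j^2\le\tau^{-2}$. If $\boldsymbol\Sigma\succeq\mathbf I+\boldsymbol\Gamma$, then*
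$$\operatorname{Tr}(\boldsymbol\Gamma\boldsymbol\Sigma^{-r})\le\Big(\frac n{\tau^2}\Big)^{1-r}\Big(\sum_{j\le m}a_j^q\Big)^r+\frac n{\tau^2}\sup_{j>m}a_j^2.$$
*The last term is absent in dimension $m$.*

*Proof.* The function $h(t)=t(1+t)^{-r}$ is concave on $[0,\infty)$ and satisfies $h(t)\le\min(t^{1-r},t)$. Put $\gamma_j=\langle e_j,\boldsymbol\Gamma e_j\rangle$, so that $\sum_j\gamma_j/a_j^2\le n/\tau^2$. The Löwner–Heinz and Jensen inequalities give
$$\operatorname{Tr}(\boldsymbol\Gamma\boldsymbol\Sigma^{-r})\le\operatorname{Tr}h(\boldsymbol\Gamma)\le\sum_jh(\gamma_j)\le\sum_{j\le m}(\gamma_j/a_j^2)^{1-r}a_j^{2(1-r)}+\sum_{j>m}\gamma_j.$$
Apply Hölder's inequality to the first sum, using $2(1-r)/r=q$. The second sum is at most $n\tau^{-2}\sup_{j>m}a_j^2$. ∎

### A.3 Proof of Theorem 3.2

*Validity.* Let $S'_1,\dots,S'_{n+1}$ be the scores computed from all $n+1$ residuals. They are exchangeable. By Lemma 3.1, $S_i'\le S_i$ for $i\le n$. Thus (3) gives $\mathbb P(S'_{n+1}\le\widehat\tau)\ge1-\alpha$.

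On this event, if $\widehat\tau=0$ then $R_{n+1}=0$. Otherwise, Lemma 3.1 and the identity $r/(1-r)=2/q$ give
$$\langle R_{n+1},\boldsymbol\Sigma_{\widehat\tau}^{-r}R_{n+1}\rangle\le2^{2/q}\langle R_{n+1},(\boldsymbol\Sigma'_{\widehat\tau})^{-r}R_{n+1}\rangle\le2^{2/q}\widehat\tau^{\,2}.$$
In both cases $R_{n+1}\in\mathcal E^n_\alpha$.

*Size.* We may assume that $\tau:=\widehat\tau>0$. Replace $E$ by $E^t$ with $t>a_m(E)$, and let $t\downarrow a_m(E)$ at the end. We may thus assume that $E$ has an orthonormal basis of principal axes and positive semi-axes $a_j$.

Write $\boldsymbol\Sigma=\boldsymbol\Sigma_\tau$ and $y_i=R_i/(\tau\max(1,u_i(\tau))^{1/2})$. Then
$$\boldsymbol\Sigma=\mathbf I+\sum_{i\le n}y_i\otimes y_i,\qquad\langle y_i,\boldsymbol\Sigma^{-r}y_i\rangle=\min(1,u_i(\tau)).\tag{11}$$
Let $I=\{i\le n:R_i\in E\}$ and $\boldsymbol\Gamma=\sum_{i\in I}y_i\otimes y_i$. Since $E$ is centered, $y_i\in\tau^{-1}E$ for $i\in I$. Set
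$$v=\frac{n|E|_q^2}{m\tau^2}.$$

We first bound $v$ from below. At least $m$ indices satisfy $S_i\ge\tau$, that is, $u_i(\tau)\ge1$. At least $\theta m$ of them belong to $I$. By (11), Lemma A.1 and the bound $a_m\le|E|_q$,
$$\theta m\le\operatorname{Tr}(\boldsymbol\Gamma\boldsymbol\Sigma^{-r})\le m(v^{1-r}+v).$$
Considering the cases $v\le1$ and $v>1$, we obtain
$$y:=v^{1-r}\ge\theta/2.\tag{12}$$

Next, let $\sigma_1\ge\dots\ge\sigma_m$ be the largest eigenvalues of $\boldsymbol\Sigma$, and let $\boldsymbol\Pi$ project onto $m$ corresponding orthonormal eigenvectors. By (11),
$$\sum_{j\le m}\sigma_j^{1-r}=\operatorname{Tr}(\boldsymbol\Pi\boldsymbol\Sigma^{-r})+\sum_{i\le n}\langle y_i,\boldsymbol\Pi\boldsymbol\Sigma^{-r}y_i\rangle\le2m+\operatorname{Tr}(\boldsymbol\Pi\boldsymbol\Gamma\boldsymbol\Pi\boldsymbol\Sigma^{-r}).$$
Indeed, the first trace is at most $m$, and each of the fewer than $m$ indices outside $I$ contributes at most $1$.

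The set $\boldsymbol\Pi E$ is a nondegenerate $m$-dimensional ellipsoid with semi-axes at most $a_1,\dots,a_m$. The range of $\boldsymbol\Pi$ is invariant under $\boldsymbol\Sigma$, and on this range $\boldsymbol\Sigma\succeq\mathbf I+\boldsymbol\Pi\boldsymbol\Gamma\boldsymbol\Pi$. So Lemma A.1, in dimension $m$, bounds the last trace by $my$.

By (5), $a_j(\mathcal E^n_\alpha)^q=2\tau^q\sigma_j^{1-r}$. Since $v^{-q/2}=y^{-1-q/2}$, we conclude that
$$|\mathcal E_\alpha^n|_q^q\le2\tau^q(2+y)=2\,(n/m)^{q/2}\,|E|_q^q\;y^{-1-q/2}(2+y).$$
The function $y^{-1-q/2}(2+y)$ is decreasing. By (12), it is at most $\frac52(2/\theta)^{1+q/2}$. This is (6). ∎

## Appendix B. Proofs for Section 4

### B.1 Proofs of Theorem 4.1 and Proposition 4.2

We use two classical results [19, Theorems 8.41 and 19.1].

- *Kuratowski–Ulam.* A Borel subset of a product of two Polish spaces is meager if all its vertical sections are meager.
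- *Mycielski.* Let $F$ be a nonempty Polish space without isolated points, and let $M_n\subset F^{n+1}$ be meager for each $n$. There is a Cantor set $K\subset F$ such that, for every $n$, no tuple of $n+1$ distinct points of $K$ belongs to $M_n$.

**Lemma B.1.** *Let $F$ be as above and let $(C_n)$ be rules on $F$. There is a Cantor set $K\subset F$ such that, for i.i.d. draws $Z_i$ from any atomless law on $K$, almost surely $Z_{n+1}\notin\partial C_n(Z_1,\dots,Z_n)$ for all $n$.*

*Proof.* Fix a countable base and a countable dense subset of $F$. A closed set contains a basic open set if and only if it contains the points of the dense subset that lie in it. Hence the relation $z_{n+1}\in\operatorname{int}C_n(z_1,\dots,z_n)$ is Borel. So is
$$M_n=\{(z_1,\dots,z_{n+1}):z_{n+1}\in\partial C_n(z_1,\dots,z_n)\}.$$
The boundary of a closed set is nowhere dense, so $M_n$ is meager by Kuratowski–Ulam. Apply Mycielski's theorem, and note that draws from an atomless law are almost surely distinct. ∎

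*Proof of Theorem 4.1.* We may assume that $\eta_k\downarrow0$. Take $K$ from Lemma B.1 with $F=H$.

We build a queue of disjoint nonempty clopen subsets of $K$, starting with one piece of diameter at most $\eta_0$. At step $k\ge1$, split the first piece in two and move both parts to the end of the queue. Then shrink each of the $k+1$ pieces to a nonempty clopen subset of diameter at most $\eta_k$.

Let $K'$ be the intersection, over all steps, of the union of the pieces. Every piece is eventually split, so $K'$ is a Cantor set. It is covered by $k+1$ sets of diameter at most $\eta_k$, so $d_k(K')\le\eta_k$. Any atomless law on $K'$ has the required property.

The last two assertions follow, because a compact subset of $H$ equals its boundary, and because under this law coverage almost surely requires a nonempty interior. ∎

*Proof of Proposition 4.2.* Suppose that $\mathcal Z=\bigcup_jA_j$ with $A_j\in\mathcal S$. We may take the sequence increasing. The score $S(z)=\min\{j:z\in A_j\}$ and (3) give the valid rule $A_{S_{(n_\alpha)}}$.

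Suppose now that no countable subfamily covers $\mathcal Z$. Let $O$ be the union of all open sets that are covered by countably many members of $\mathcal S$. By the Lindelöf property, $O$ is itself so covered. Thus $F=\mathcal Z\setminus O$ is closed and nonempty.

For $A\in\mathcal S$, the set $A\cap F$ is nowhere dense in $F$. Otherwise some open set $W$ would satisfy $\emptyset\ne W\cap F\subset A$. Then $W\subset A\cup O$, so $W\subset O$, a contradiction.

If $F$ has an isolated point, that point therefore lies in no member of $\mathcal S$, and the Dirac mass at it gives coverage zero. Otherwise, let $C$ be a rule with values in $\mathcal S$. Each $C\cap F$ equals its boundary in $F$, and Lemma B.1 gives a law with coverage zero. ∎

### B.2 Proof of Proposition 4.3

Fix an orthonormal basis, and let $\mathbf P_j$ project onto the orthogonal complement of its first $j$ vectors. For $l\ge1$, let $j_l$ be the least $j\ge l$ such that $\|\mathbf P_j(R_1-R_2)\|\le4^{-l}$. Set
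$$N(z)^2=\|z\|^2+\sum_{l\ge1}2^l\|\mathbf P_{j_l}z\|^2\in[0,\infty].$$
This quadratic form is diagonal, with finite coefficients tending to infinity. So $\{N\le t\}$ is a compact ellipsoid for every finite $t$.

Calibrate the score $N(z-R_3)$ on $R_4,\dots,R_n$, and return $H$ if the quantile is infinite. This rule is valid by (3). It remains to show that the scores are almost surely finite when $R_i=\mu+\varrho_iG_i$.

For a centered Gaussian vector $W$ with $\mathbb E\|W\|^2=s^2>0$, diagonalizing the covariance gives
$$\mathbb P(\|W\|\le ts)\le e^{1/2}\,\mathbb Ee^{-\|W\|^2/(2t^2s^2)}\le e^{1/2}(1+t^{-2})^{-1/2}\le2t.$$
Let $s_j^2=\mathbb E\|\mathbf P_jG\|^2$, which decreases to $0$. Suppose that $s_{j_l}>2^{-l}$. Then $\|\mathbf P_{j}(R_1-R_2)\|\le4^{-l}$ at the deterministic index $j=\max\{i:s_i>2^{-l}\}$. Given $\varrho_1,\varrho_2$, this event has probability at most $2^{1-l}(\varrho_1^2+\varrho_2^2)^{-1/2}$.

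By the Borel–Cantelli lemma, $s_{j_l}\le2^{-l}$ for all large $l$, almost surely. Hence $\mathbb E[N(G_i)^2\mid R_1,R_2]<\infty$ for $i\ge3$. It follows that $N(R_i-R_3)\le\varrho_iN(G_i)+\varrho_3N(G_3)<\infty$ almost surely. ∎

### B.3 Two geometric lemmas

The *height* of a point in a finite family is its distance to the affine hull of the others.

**Lemma B.2.** *If $N>k+1$ points lie within distance $w$ of an affine subspace $V$ of dimension at most $k$, one of them has height at most $wN/(N-k-1)$.*

*Proof.* Let $t$ be the least height of the points $z_1,\dots,z_N$, and assume that $t>0$. There are affine functions $\ell_i$ on $H$ with $\ell_i(z_j)=\delta_{ij}$, whose gradients $g_i$ have norm at most $1/t$. Write $z_j=v_j+e_j$, with $v_j\in V$ and $\|e_j\|\le w$. Then
$$\mathbf I_N=(\ell_i(v_j))_{ij}+\mathbf M,\qquad\mathbf M=(\langle g_i,e_j\rangle)_{ij}.$$
The first matrix has rank at most $k+1$. Let $\boldsymbol\Pi$ be the orthogonal projector onto its kernel, so that $\mathbf M\boldsymbol\Pi=\boldsymbol\Pi$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives
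$$N-k-1\le\operatorname{Tr}(\mathbf M\boldsymbol\Pi)\le\Big(\sum_i\|g_i\|^2\Big)^{1/2}\Big(\sum_j\|e_j\|^2\Big)^{1/2}\le\frac{Nw}t.\qquad∎$$

**Lemma B.3.** *Let $(R_1,\dots,R_{n+1})$ take finitely many values, and set $D=\operatorname{dist}(R_{n+1},\operatorname{Span}(R_1,\dots,R_n))$. Suppose that $\mathbb P(D>t)>\alpha$, and that the rule $C$ has coverage at least $1-\alpha$ for $(\mathbf UR_i)_{i\le n+1}$, for every orthogonal operator $\mathbf U$. Then for every $J$ there is a $\mathbf U$ such that $d_J(C(\mathbf UR_1,\dots,\mathbf UR_n))>t$ with positive probability.*

*Proof.* Suppose not. Choose $t<t_1<t_2$ such that $D>t$ implies $D\ge t_2$. Let $H_N$ be a subspace of large dimension $N$ containing all the values of the $R_i$. Independently of the $R_i$, draw $\mathbf U$ from the Haar measure on the orthogonal group of $H_N$, and extend it by the identity.

Condition on $(R_i)_{i\le n+1}$ and on $(\mathbf UR_i)_{i\le n}$. Then $\mathbf UR_{n+1}=z_0+D\zeta$, where $z_0$ is fixed and $\zeta$ is uniform on the unit sphere of a subspace of dimension at least $N-n$. The region is also fixed, and it lies within distance $t_1$ of an affine subspace $V$ of dimension at most $J$.

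Let $\boldsymbol\Pi$ project onto $\operatorname{Span}(V-z_0)$, which has dimension at most $J+1$. When $D>t$, coverage requires $\|\boldsymbol\Pi\zeta\|^2\ge1-t_1^2/t_2^2$. Since $\mathbb E\|\boldsymbol\Pi\zeta\|^2\le(J+1)/(N-n)$, Markov's inequality bounds the coverage, averaged over $\mathbf U$, by
$$\mathbb P(D\le t)+\frac{J+1}{(N-n)(1-t_1^2/t_2^2)}.$$
For large $N$ this is less than $1-\alpha$, a contradiction. ∎

### B.4 Proof of Theorem 4.4

(i) The heights of the $n+1$ residuals are exchangeable, and the $i$-th is at most $D_i$ for $i\le n$. Validity follows from (3).

At least $m-s$ of the residuals within distance $w$ of the subspace satisfy $D_i\ge D_{(n_\alpha)}$. Keep exactly $m-s$ of them. Their heights within this subfamily are still at least $D_{(n_\alpha)}$, and Lemma B.2 gives the bound.

(ii) Let $N=m+1$, and first assume that $k<N$. By the Schur–Horn theorem, there is an orthogonal projector $\mathbf P$ on $\mathbb R^N\subset H$ of rank $N-k$ whose diagonal entries all equal $w^2=1-k/N$. With $(e_i)$ the canonical basis, put
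$$z_i=w^{-1}\mathbf Pe_i+L(\mathbf I-\mathbf P)e_i,\qquad i\le N.$$
Each $z_i$ is at distance $1$ from the $k$-dimensional space $\ker\mathbf P$. The dual basis is $w\mathbf Pe_i+L^{-1}(\mathbf I-\mathbf P)e_i$, and the norms of its vectors tend to $w^2$ as $L\to\infty$. So for large $L$, each $z_i$ is at distance greater than $t$ from the span of the others.

If $k\ge N$, the points $z_i=2te_i$ have the same property and lie in a subspace of dimension $k$.

In both cases, add $n-m$ copies of $0$, and let $(R_1,\dots,R_{n+1})$ be a uniformly random ordering of these points. This vector is exchangeable, and $\mathbb P(D>t)=(m+1)/(n+1)>\alpha$. Lemma B.3 concludes. ∎

### B.5 Proof of Corollary 4.5

Taking $\theta=1$ in (6) and using $m\ge\alpha n/2$ gives $\sum_{j\le m}a_j(\mathcal E^n_\alpha)^q\le10(4/\alpha)^{q/2}$. The upper bound follows because the semi-axes are nonincreasing.

For the lower bound, let $e_1,\dots,e_N$ be orthonormal and let $a=N^{-1/q}$. Every law on $\{0,ae_1,\dots,ae_N\}$ belongs to $\mathcal P_q$.

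If $j\le m$, take $N=4j$ and the uniform law on the $ae_i$. A set with $d_{j-1}<a/2$ lies within distance $a/2$ of a linear subspace of dimension $j$. Let $\boldsymbol\Pi$ project onto this subspace. Each atom in the set satisfies $\|\boldsymbol\Pi e_i\|^2\ge3/4$, while $\sum_i\|\boldsymbol\Pi e_i\|^2\le j$. The set thus has mass at most $1/3<1-\alpha$, so $d_{j-1}(C)\ge a/2$ with positive probability.

If $j>m$, take $N=\lfloor4\alpha n\rfloor+1\le8m$. Give mass $2\alpha/N$ to each $ae_i$, and the remaining mass to $0$. Then
$$\mathbb P(D=a)=2\alpha(1-2\alpha/N)^n\ge2\alpha(1-2\alpha n/N)>\alpha.$$
Apply Lemma B.3 with $t=a/2$ and $J=j-1$. ∎

## Appendix C. Proofs for Section 5

Throughout, $\xi_1,\dots,\xi_n$ are independent uniform signs and $f(t)=(1-|t|)_+$. We use symmetrization, contraction and the bounded differences inequality in their standard forms [3].

### C.1 A chaining lemma

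For a bounded set $T\subset\mathbb R^n$, let $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, with $g$ standard Gaussian. Let
$$\gamma_2(T)=\inf\,\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j),$$
where the infimum is over sets $T_j\subset\mathbb R^n$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. The generic chaining bound and the majorizing measure theorem [24, Chapter 2] state that
$$\mathbb E\sup_{t\in T}|\langle\xi,t\rangle|\lesssim\gamma_2(T)+\sup_{t\in T}\|t\|,\qquad\gamma_2(T)\lesssim w(T).\tag{13}$$

**Lemma C.1.** *Let $W\subset\mathbb R^n$ be a linear subspace of dimension at most $D$, where $D\ge1$, and let $K\subset\mathbb R^n$ be bounded. Then*
$$Z=\sup_{x\in W,\,y\in K}\Big|\sum_i\xi_if(x_i+y_i)\Big|$$
*satisfies $(\mathbb EZ^2)^{1/2}\lesssim\sqrt{Dn}+w(K)$.*

*Proof.* The function $f$ is a difference of two nondecreasing functions with values in $[0,1]$. For fixed $y$, composing either of them with the affine space $W+y$ gives a class of pseudo-dimension at most $D$. By Haussler's bound [16], such a class has covering number at most $e(D+1)(2e/u)^D$ at radius $u\le1$, in the $L^1$ norm of any probability measure.

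Consequently, $f(W+y)$ is covered by $2^{2^j}$ Euclidean balls of radius $\rho_j\lesssim\sqrt n\,2^{-c2^j/D}$, where $c>0$ is universal and $\rho_j$ does not depend on $y$. These radii satisfy $\sum_j2^{j/2}\rho_j\lesssim\sqrt{Dn}$.

Take sets $K_j$ that nearly attain $\gamma_2(K)$. Let $T_0=\{0\}$, and let $T_{j+1}$ consist of the centers of the above coverings, for all $y\in K_j$. Then $|T_{j+1}|\le2^{2^{j+1}}$. Since $f$ is $1$-Lipschitz,
$$\operatorname{dist}(f(x+y),T_{j+1})\le\operatorname{dist}(y,K_j)+\rho_j.$$
Hence $\gamma_2(f(W+K))\lesssim\gamma_2(K)+\sqrt{Dn}$, and (13) bounds $\mathbb EZ$. Finally, $\operatorname{Var}Z\le n$ by bounded differences. ∎

### C.2 Proof of Theorem 5.1

Put $d=k+1$. Let $\varphi$ equal $1$ on $[0,1]$, equal $0$ on $[1+\varepsilon,\infty)$, and be linear in between. It suffices to show that, with probability at least $1-\delta$,
$$\sup_{Q\in\mathcal Q_k}|(P_n-P)\varphi(Q)|\le\Delta_k.\tag{14}$$
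The supremum is measurable, since the parameters $(\lambda,\mathbf F,b)$ form a separable metric space on which $Q(z)$ is continuous. By symmetrization and bounded differences, (14) follows if, for all fixed $z_1,\dots,z_n$,
$$\mathbb E\sup_{Q\in\mathcal Q_k}\sum_i\xi_i\varphi(Q(z_i))\lesssim\sqrt{dn}\Big(\frac1\varepsilon+\sqrt{\log\frac{en}d}\Big).\tag{15}$$
There are finitely many sign vectors, so it is enough to prove (15) for each finite subfamily of $\mathcal Q_k$.

*Step 1: localization.* Let $I(Q)=\{i:Q(z_i)\le2\}$. Only these indices contribute to the sum. The corresponding points lie within distance $2/\lambda$ of $b+\operatorname{Range}\mathbf F$.

Suppose that $I(Q)\neq\emptyset$. We claim that there is a set $B\subset I(Q)$, with $|B|\le2k+1$, such that all these points lie within distance $4/\lambda$ of $\operatorname{Aff}(z_j:j\in B)$.

If their affine hull has dimension at most $2k$, take an affine basis. Otherwise, choose $2k+1$ of them spanning a simplex of maximal volume. Add any further point $z_i$ with $i\in I(Q)$. In the enlarged simplex, the product of a height and the volume of the opposite face is the same for all vertices. By maximality, $z_i$ has the least height. Lemma B.2 with $N=2k+2$ proves the claim.

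For every $i\le n$, write
$$z_i=\sum_{j\in B}c_{ij}z_j+e_i,\qquad\sum_{j\in B}c_{ij}=1,$$
where the sum is the orthogonal projection of $z_i$ onto the affine hull. The $c_{ij}$ and $e_i$ are chosen to depend only on $B$. Put $\rho=\max_{i\in I(Q)}\|e_i\|$, so that $\lambda\rho\le4$.

Call $(B,\rho)$ the *type* of $Q$. There are at most $n(en/d)^{2d}$ types, and one more class on which the sum vanishes. By bounded differences, the supremum over a given type is sub-Gaussian around its mean, with variance factor $n$. Taking the maximum over the types therefore adds at most a constant times $\sqrt{dn\log(en/d)}$ to the largest mean.

It remains to bound the mean for one type. For this type, the sum may be restricted to the fixed set $I=\{i:\|e_i\|\le\rho\}$, which contains $I(Q)$.

*Step 2: Gaussian averaging.* Let $\psi(t)=\mathbb Ef(tG)$, with $G$ standard normal. This function is decreasing on $[0,\infty)$, and its derivative is bounded away from zero on $[1,2]$. Hence $\varphi=\chi\circ\psi$ for a function $\chi$ with Lipschitz constant $\lesssim1/\varepsilon$. By contraction, it suffices to prove that
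$$\mathbb E\sup_Q\sum_{i\in I}\xi_i\psi(Q(z_i))\lesssim\sqrt{dn},\tag{16}$$
where $Q$ ranges over the given type.

Set $h_j=\lambda(z_j-\mathbf Fz_j-b)$ for $j\in B$. Then
$$Q(z_i)=\Big\|\sum_{j\in B}c_{ij}h_j+\lambda e_i-\lambda\mathbf Fe_i\Big\|.$$
Let $g$ be standard Gaussian on a finite-dimensional subspace that contains the $e_i$, the $h_j$ and $\operatorname{Range}\mathbf F$, for all members of our finite family. Then $\psi(Q(z_i))=\mathbb E_gf(x_i+y_i)$, where
$$x_i=\sum_{j\in B}c_{ij}\langle g,h_j\rangle+\lambda\langle g,e_i\rangle,\qquad y_i=-\langle\lambda\mathbf F^*g,e_i\rangle.$$
The vector $(x_i)_{i\in I}$ lies in the space $W_g$ spanned by the columns of $(c_{ij})$ and by $(\langle g,e_i\rangle)_{i\in I}$. This space has dimension at most $2d$ and does not depend on $Q$.

*Step 3: peeling.* For $l\ge0$, set
$$K_l=\big\{(\langle v,e_i\rangle)_{i\in I}:\ v\in H,\ \rho\|v\|\le8\cdot2^l\sqrt d\big\}.$$
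Then $w(K_l)\le8\cdot2^l\sqrt{dn}$. This includes the case $\rho=0$, where $K_l=\{0\}$. Let $Z_l(g,\xi)$ be the supremum of Lemma C.1 for $W_g$ and $K_l$. For every $g$, we have $\mathbb E_\xi Z_l^2\lesssim4^ldn$.

Fix $Q$, and let $l(g)$ be the least $l\ge0$ such that the projection of $g$ onto $\operatorname{Range}\mathbf F$ has norm at most $2^l\sqrt d$. Since $\|\mathbf F\|\le2$ and $\lambda\rho\le4$, we have $(y_i)_{i\in I}\in K_{l(g)}$. The fourth moment of the norm of that projection is at most $3d^2$, so $\mathbb P_g(l(g)=l)\lesssim16^{-l}$. By Cauchy–Schwarz,
$$\sum_{i\in I}\xi_i\psi(Q(z_i))\le\sum_{l\ge0}\mathbb E_g\big[\mathbf 1_{\{l(g)=l\}}Z_l\big]\lesssim\sum_{l\ge0}4^{-l}(\mathbb E_gZ_l^2)^{1/2}.$$
The right-hand side does not depend on $Q$. Its expectation in $\xi$ is $\lesssim\sum_l2^{-l}\sqrt{dn}$. This proves (16), and hence the theorem. ∎

### C.3 Proof of Proposition 5.2

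Let $N=\lfloor\varepsilon^{-2}\rfloor\ge4$ and $L=2\sqrt{k+1}$. Take orthonormal vectors $e_1,\dots,e_N,v_1,\dots,v_k$, and put $v_0=0$. Let $P$ be uniform on the $M=(k+1)N$ points $z_{lj}=Lv_l+e_j$.

Given signs $s_{lj}$, set
$$b_l=N^{-1/2}\sum_js_{lj}e_j,\qquad\mathbf F=\sum_{l=1}^k\Big(v_l+\frac{b_l-b_0}L\Big)\otimes v_l.$$
Then $\|\mathbf F\|\le2$, and
$$\|z_{lj}-\mathbf Fz_{lj}-b_0\|^2=\|e_j-b_l\|^2=2-2s_{lj}/\sqrt N.$$
Take $\lambda=(2-2/\sqrt N)^{-1/2}$. Then $Q(z_{lj})=1$ if $s_{lj}=1$, and $Q(z_{lj})>1+N^{-1/2}\ge1+\varepsilon$ otherwise.

The signs are arbitrary, so the supremum is at least the total variation distance between $P_n$ and $P$. The mean of this distance is $\gtrsim\min(1,\sqrt{M/n})$. Indeed, a binomial variable with mean $\nu=n/M$ and success probability at most $1/2$ has mean absolute deviation $\gtrsim\min(\nu,\sqrt\nu)$. ∎

### C.4 Proof of Theorem 5.3

The candidates form a separable metric space, and feasibility is an open condition. It holds for small $\lambda$. Monotonicity and homogeneity make $\Phi$ continuous on positive sequences. The selection can thus be made measurably, by taking the first suitable element of a fixed dense sequence. It uses only the first $n$ observations, so (3) gives the coverage.

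For a candidate, define an operator on $H_X\oplus H$ by
$$\mathbf F(\beta x,z)=\big(\beta\boldsymbol\Pi x,\ \mathbf Az+(\mathbf I-\mathbf A)\mathbf Lx\big).$$
It has rank at most $k+p$ and norm at most $2$. So the joint score, viewed as a function of $(\beta x,z)$, belongs to $\mathcal Q_{k+p}$. Since $S\le Q$, Theorem 5.1 shows that, with probability at least $1-\delta$, the selected candidate satisfies
$$P(\widehat S\le1+\varepsilon)\ge1-\alpha+\Delta,$$
where $P$ is the law of $(X_1,R_1)$.

We have $\Delta\ge1/n+\sqrt{\log(1/\delta)/(2n)}$. By Hoeffding's inequality, outside a further event of probability at most $\delta$, at least $n(1-\alpha)+1$ points of the second half have score at most $1+\varepsilon$. This count is an integer, so it is at least $n_\alpha$. Hence $\widehat\rho\le1+\varepsilon$.

It remains to exhibit a good feasible candidate. Write $E=c_*+\mathbf T\mathbb B$ and $V=x_0+\operatorname{Range}\boldsymbol\Pi$, and set
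$$\mathbf A=\mathbf I-\tau\max(\mathbf T,\tau)^{-1},\quad\mathbf L=\mathbf L_*\boldsymbol\Pi,\quad c=c_*+\mathbf L_*(\mathbf I-\boldsymbol\Pi)x_0,\quad\lambda=\frac1{(1+3\varepsilon)\tau}.$$
The shape of this candidate is $(1+3\varepsilon)(E^\tau-c_*)$. Moreover,
$$z-\mathbf Lx-c=(z-\mathbf L_*x-c_*)+\mathbf L_*(\mathbf I-\boldsymbol\Pi)(x-x_0).$$
On the event in (9), it follows that
$$Q\le\frac{1+2\beta\omega/\tau}{1+3\varepsilon}<1.$$
By Hoeffding's inequality, this candidate is feasible with probability at least $1-\delta$. On the intersection of the three events,
$$\Phi(\mathcal F^n_\alpha(x))\le(1+\varepsilon)\big((1+3\varepsilon)\Phi(E^\tau)+\eta\big)\le(1+5\varepsilon)\Phi(E^\tau)+2\eta.$$

Finally, suppose that $\dim H_X\le p$ and fix $\boldsymbol\Pi=\mathbf I$. Then $Q=S$ does not depend on $\beta$. The events on which (14) holds, with $\Delta_{k+p}$, over the candidates with $\|\mathbf L\|\le\beta$ decrease as $\beta\to\infty$. Each has probability at least $1-\delta$, and so does their intersection. The rest of the proof is unchanged. ∎
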